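# Determining the Sample Complexity of Soft Clustering Ensemble via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering ensemble merges many base clusterings in the hope of approaching the ground truth. For the Wasserstein barycenter model with $n$ items and $k$ clusters, Qin, Li and Ding showed that $\tilde O(kn/\epsilon^2)$ base clusterings suffice for accuracy $\epsilon$. How many are necessary was unknown. We show that the answer is $k^{1-o(1)}/\epsilon^2$, up to logarithmic factors, whenever $\epsilon$ is smaller than every inverse power of $\log k$. The lower bound holds for every estimator, even for hard clusterings that satisfy their consensus assumptions. For a small constant $\epsilon$ the answer is different: it is sublinear in $k$, yet larger than every power of $\log k$. If the consensus may use $O(k/\epsilon)$ clusters, we prove that the constant-accuracy problem is equivalent, in both directions, to determining the optimal length of constant-query locally decodable codes.

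## 1 Introduction

The output of a clustering method depends on its objective, its initialization and the representation of the data. *Clustering ensemble* reduces this dependence by generating many base clusterings and merging them [15]. A standard way to merge them is to match their clusters and average the memberships [2, 3]. The result is called the mean partition. Geometrically, it is a Wasserstein barycenter with $k$ atoms of equal weight.

Every user of this method must choose the number $m$ of base clusterings. Topchy *et al.* [16] and Jain [8] proved convergence as $m\to\infty$. Qin, Li and Ding [14] gave a quantitative consensus theorem, in which $m$ grows like $kn$.

There are reasons to expect that far fewer clusterings suffice. The same paper shows that some alignment of just $O(1/\epsilon)$ random base clusterings has a nearly optimal average. For spectral co-association methods with an eigengap, $m\gg\log n$ is enough [19]. To our knowledge, no lower bound growing with $k$ was known for the barycenter model.

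### 1.1 Our Contributions

Let $M(k,\epsilon)$ be the number of independent base clusterings that the best estimator needs to come within $\epsilon$ per item of the optimal expected objective. We study it in two regimes.

**(i) Vanishing error.** For every fixed $\gamma\in(0,1)$, all large $k$ and all $\epsilon\le(\log k)^{-14/\gamma}$, we prove
$$\Omega(k^{1-\gamma}/\epsilon^2)\le M(k,\epsilon)\le\tilde O(k/\epsilon^2).$$
Thus the exponents of $k$ and $\epsilon$ are both determined, and $n$ plays no role. The lower bound also applies to recovering the ground truth under the assumptions of [14]. With too few clusterings, every estimator has error $\Omega(n)$, the same order as a single base clustering. With $\tilde O(k/\epsilon^2)$ of them, the barycenter has error $o(n)$ (Theorems 1 and 2).

**(ii) Constant error.** For every sufficiently small constant $\epsilon$, we prove
$$(\log k)^{\omega(1)}\le M(k,\epsilon)\le O(k^{1-\Omega(1)}).$$
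The same kind of gap is a long-standing problem for locally decodable codes (LDCs), and we show why. Let $M^+(k,\epsilon)$ be the ensemble size when the consensus may use extra clusters. Every constant-query LDC gives a lower bound on $M^+$, and every lower bound on $M^+$ gives such a code (Theorems 3 and 4). In particular, $M^+(k,\epsilon)=k^{o(1)}$ for all fixed $\epsilon$ **if and only if** constant-query LDCs require superpolynomial length.

The upper bound in (i) uses standard tools. Our main contributions are the lower bounds and the equivalence. They rest on the observation that the barycenters of two clusterings can store a binary word, while the distance to a third clustering counts the parity checks that this word violates. All results concern sample size, with no restriction on running time.

### 1.2 Related Works

**Sampling for barycenters.** Ding and Liu [3] used importance sampling to build coresets of size $\tilde O(kn/\epsilon^2)$, or $\tilde O(k/\epsilon^4)$ after random projection. Le Gouic *et al.* [11] obtained dimension-free rates under geodesic regularity conditions. Portales *et al.* [13] studied sparse barycenters when the points of each measure are sampled, whereas we sample whole measures. Hundrieser *et al.* [6] proved lower bounds for Fréchet means that are close to being non-unique. Our lower bound quantifies the dependence on $k$ under a prescribed stability margin.

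**Locally decodable codes.** Katz and Trevisan [9] defined LDCs, and we use their normal form and their subsampling idea. Short constant-query codes were constructed by Efremenko [4] and recently improved in [20]. Briët, Dvir and Gopi [1] characterized LDCs by the failure of uniform convergence for smooth functions on the cube. Their theorem is the last step in our proof of Theorem 4. The code in Section 4.2 is the lifted parity code of [5].

**Matchings.** Our parity test is related to the two-strand gadgets used in streaming lower bounds [17]. The fact that matching programs have local approximations is known from distributed computing [10]. We prove the weighted form that we need.

## 2 Preliminaries

There are $n$ items, and $\tilde O$ hides logarithmic factors.

**Definition 1 (Soft Clustering).** *A family $Y$ is a finite list of vectors $Y_j\in[0,1]^n$, called clusters. It is a soft clustering if $\sum_jY_j=\mathbf 1$, and a $k$-soft clustering if it also has $k$ members. A soft clustering is hard if its vectors are binary.*

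We append zero vectors freely and identify sets with their indicator vectors. Write $\|Y\|^2=\sum_j\|Y_j\|^2$, and define
$$\Delta(Y,Y')=\min_\pi\sum_j\|Y_j-Y'_{\pi(j)}\|^2=\|Y\|^2+\|Y'\|^2-2W(Y,Y').\tag{1}$$
Here $\pi$ ranges over permutations, and $W$ is the maximum weight of a matching with weights $\langle Y_j,Y'_l\rangle$. These weights are nonnegative, so padding does not change $\Delta$. For $k$-soft clusterings, $\Delta/k$ is the squared Wasserstein distance between the uniform measures on the clusters.

The function $\sqrt\Delta$ satisfies the triangle inequality. Between soft clusterings we have $\Delta\le2n$, and therefore
$$|\Delta(Y,C)-\Delta(Y',C)|\le\sqrt{8n\,\Delta(Y,Y')}.\tag{2}$$

**Definition 2 (Soft Clustering Ensemble).** *Let $C_1,\dots,C_m$ be independent samples from a distribution $\rho$ on $k$-soft clusterings. An ensemble solution $\tilde C$ is a $k$-soft clustering minimizing $\frac1m\sum_i\Delta(\cdot,C_i)$. We write $F(Y)=\mathbb E_{C\sim\rho}\Delta(Y,C)$, and $\mathrm{Opt}$ for the minimum of $F$ over $k$-soft clusterings.*

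Following [14], two assumptions relate $\rho$ to a ground-truth $k$-soft clustering $C_{\rm gt}$.

**Assumption 1.** *Every $C$ in the support of $\rho$ has $\Delta(C,C_{\rm gt})\le L$.*

**Assumption 2.** *Every $k$-soft clustering $Y$ with $F(Y)\le(1+c)\mathrm{Opt}$ has $\Delta(Y,C_{\rm gt})\le\xi$.*

**Definition 3 (Ensemble Size).** *For $\epsilon\in(0,1)$, let $M(k,\epsilon)$ be the least $m$ such that some possibly randomized estimator, given $m$ samples, returns a $k$-soft clustering $\hat Y$ with $\mathbb EF(\hat Y)\le\mathrm{Opt}+\epsilon n$ for every $n$ and $\rho$. Define $M^+(k,\epsilon)$ in the same way, but allow $\hat Y$ to have any number of clusters.*

Clearly $M^+\le M$. When $\mathrm{Opt}=\Omega(n)$, as in all our lower bounds, an additive error $\epsilon n$ is a relative error $\Theta(\epsilon)$.

**Definition 4 (Locally Decodable Code [9]).** *A map $E:\{0,1\}^D\to\{0,1\}^N$ is a $(q,\delta,\eta)$-LDC if each $i\le D$ has a randomized decoder with the following property. Given any word within Hamming distance $\delta N$ of a codeword $E(\sigma)$, it reads at most $q$ bits nonadaptively and returns $\sigma_i$ with probability at least $\frac12+\eta$. For $q\ge2$, let $K_q(N)$ be the largest $D$ for which a $(q,1/q,1/q)$-LDC of length at most $N$ exists.*

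Section 3 encodes parity checks by clusterings. Section 4 treats vanishing error, and Section 5 treats constant error.

## 3 Relation With Parity Checks

Take $n=12N$ items and divide them into $N$ blocks. Block $v$ is arranged as follows, where each $a_{v,s}$ and $b_{v,s}$ is a single item, called a *port*.

| | $Q_{v,0}$ | $Q_{v,1}$ | $Q_{v,*}$ |
|---|---|---|---|
| $R_{v,0}$ | one item | one item | $a_{v,0}$ |
| $R_{v,1}$ | one item | one item | $a_{v,1}$ |
| $R_{v,*}$ | $b_{v,0}$ | $b_{v,1}$ | four items |

The rows of all blocks form a hard clustering $R$, and the columns form a hard clustering $Q$. Each has $3N$ clusters.

Bits are added modulo 2. For $y\in\{0,1\}^N$, let $G(y)$ be the soft clustering with clusters
$$G_{v,s}=\tfrac12(R_{v,s}+Q_{v,s+y_v})\quad(s=0,1),\qquad G_{v,*}=\tfrac12(R_{v,*}+Q_{v,*}).$$
If $d(y,y')$ denotes the relative Hamming distance, then
$$\tfrac12N\,d(y,y')\le\Delta(G(y),G(y'))\le3N\,d(y,y').\tag{3}$$
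The upper bound follows by matching equal indices. For the lower bound, each differing bit gives two nonzero clusters of $G(y)$ that do not occur in $G(y')$. All entries are multiples of $1/2$, so each of these clusters costs at least $1/4$.

Our first lemma shows that if most base clusterings equal $R$ or $Q$, then a good consensus essentially chooses a word $y$.

**Lemma 1.** *Every soft clustering $Y$, with any number of clusters, has a rounding $y\in\{0,1\}^N$, depending only on $Y$, with the following property. Suppose $\rho$ returns each of $R,Q$ with probability $(1-\beta)/2$, and otherwise draws from an arbitrary distribution on soft clusterings. If $\beta\le1/2$, then $F(Y)\ge n/8$ and*
$$F(Y)\ge F(G(y))+\tfrac1{96}\Delta(Y,G(y))-2400\beta^2N.\tag{4}$$

*Proof.* Let $A(Y)=\frac12\Delta(Y,R)+\frac12\Delta(Y,Q)$. Order $R$ and $Q$ optimally against $Y$. This pairs the clusters of $R$ with those of $Q$.

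A block contributes 6 to $\sum_j\langle R_j,Q_j\rangle$ if its rows and columns are paired as in some $G(y)$, and at most 5 otherwise. Call the block *good* in the first case. Writing the sum as $6N-p$, at most $p$ blocks are not good. With $Z=(R+Q)/2$, the parallelogram law gives
$$A(Y)=\|Y-Z\|^2+\tfrac14\|R-Q\|^2=\|Y-Z\|^2+3N+p/2.$$
In particular $A\ge3N$, with equality at every $G(y)$. This gives $F\ge n/8$.

Read $y_v$ from the pairing in each good block, and put $y_v=0$ elsewhere. Reorder $Q$ to $Q'$ so that $(R+Q')/2=G(y)$. Only items outside the good blocks change position, so $\|Z-G(y)\|^2\le24p/4=6p$. Hence
$$e^2:=\Delta(Y,G(y))\le2\|Y-Z\|^2+12p\le24(A(Y)-3N).$$
By (2), $F(Y)-F(G(y))\ge e^2/48-10\beta\sqrt N e$. Finally, $10\beta\sqrt Ne\le e^2/96+2400\beta^2N$. □

Write $y(I)=\sum_{v\in I}y_v \bmod 2$. A *check* is an equation $y(I)=z$ with $I\neq\emptyset$.

**Lemma 2.** *For every system of checks on pairwise disjoint sets, there is a hard clustering $T$ with $3N$ clusters such that, for all $y$,*
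$$\Delta(G(y),T)=\kappa+\#\{\text{checks violated by }y\}.$$
*The number $\kappa$ depends on the sets, but not on the right-hand sides.*

*Proof.* For a check on $I=\{v_1,\dots,v_l\}$ with right-hand side $z$, create the clusters
$$\{a_{v_1,0}\},\qquad\{b_{v_j,s},a_{v_{j+1},s}\}\quad(1\le j<l,\ s=0,1),\qquad\{b_{v_l,1+z}\}.$$
For each block $v$ in no check, create $\{a_{v,0}\}$ and $\{a_{v,1}\}$. In every block $v$, the remaining items form a cluster $T_v$. This gives $3N$ clusters.

The weight $\langle G_{v,*},T_v\rangle$ is at least 4, and it depends on neither $y$ nor the right-hand sides. Every other edge at $G_{v,*}$ has weight at most $1/2$, and every other edge at $T_v$ has weight at most 3. So every maximum matching pairs $G_{v,*}$ with $T_v$.

The cluster $G_{v,s}$ has weight $1/2$ on the ports $a_{v,s}$ and $b_{v,s+y_v}$, and zero on all other ports. Thus all remaining nonzero edges have weight $1/2$. A block in no check contributes two matched edges.

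For a check, the clusters $G_{v_j,s}$ and the two-item clusters form two paths with $2l-1$ vertices each. Path $s$ runs from port $a_{v_1,s}$ to port $b_{v_l,s+y(I)}$. The first singleton extends path 0.

If $y(I)=z$, the second singleton extends path 1, and the maximum matching has $2l$ edges. Otherwise it also extends path 0, and the maximum matching has $2l-1$ edges. Each violation therefore lowers $W$ by $1/2$. Since $\|G(y)\|^2$ and $\|T\|^2$ are constant, (1) completes the proof. □

## 4 Analysis on the Consensus

### 4.1 An Upper Bound Independent of $n$

We replace the grid used in [14] by a dimension-free cover, in the spirit of [18]. The dual Sudakov inequality [12] states that, for any seminorm $|\cdot|$, the Euclidean unit ball can be covered by $\exp(O((\mathbb E|g|)^2/r^2))$ balls of $|\cdot|$-radius $r$. Here $g$ is a standard Gaussian vector.

**Theorem 1 (Consensus).** *Under Assumption 1, with probability at least $1-\delta$,*
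$$F(\tilde C)-\mathrm{Opt}=O\left(L\log(2m)\sqrt{\frac{\log(2m\cdot k!)}m}+L\sqrt{\frac{\log(1/\delta)}m}\right).$$
*The first term alone bounds the expectation, so $M(k,\epsilon)=\tilde O(k/\epsilon^2)$. Under both assumptions, $m=\tilde O\big(kL^2/(c\,\mathrm{Opt})^2\big)$ samples give $\Delta(\tilde C,C_{\rm gt})\le\xi$ with probability at least $1-\delta$.*

*Proof.* The empirical and population minimizers have respective objective values at most $L$. By the triangle inequality, after reordering each has the form $Y=C_{\rm gt}+Z$ with $\|Z\|\le2\sqrt L$. Every such $Y$ has $\Delta(Y,C_i)\le9L$, so its optimal ordering of $C_i$ lies within $5\sqrt L$ of $C_{\rm gt}$.

Let $V_i$ contain the vectors $C_{\rm gt}-\pi C_i$ of norm at most $5\sqrt L$, where $\pi$ ranges over orderings. Then
$$\Delta(Y,C_i)=\|Z\|^2+\phi_i(Z),\qquad\phi_i(Z)=\min_{v\in V_i}\big(\|v\|^2+2\langle Z,v\rangle\big).$$
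The term $\|Z\|^2$ cancels between the empirical and population objectives.

Each $\phi_i$ is 2-Lipschitz for the seminorm $|Z|=\max_{i,\,v\in V_i}|\langle Z,v\rangle|$. This seminorm has $\mathbb E|g|=O(\sqrt{L\log(2m\cdot k!)})$. The vectors $(\phi_i(Z))_{i\le m}$ therefore have an $\ell_\infty$-cover of radius $r$ whose size has logarithm $O(L^2\log(2m\cdot k!)/r^2)$.

Symmetrization and Dudley's integral over $L/\sqrt m\le r\le O(L)$ bound the expected uniform deviation by the first term. McDiarmid's inequality adds the second. For the bound on $M$, take $L=2n$. □

### 4.2 A Nearly Matching Lower Bound

We hide a codeword in the ground truth so that each base clustering reveals only one noisy bit of it.

**The code.** Let $q\ge4$ be a power of two, let $r\ge2$, and index the $N=q^r$ blocks by $\mathbb F_q^r$. Let $\mathcal L$ be the linear code of binary words with even parity on every affine line, and let $D$ be its dimension. The code is translation invariant and contains the all-ones word.

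**Lemma 3.** *We have $D\ge(q/r)^r$. At most $2^{1+D/2}$ words of $\mathcal L$ have weight at most $N/25$.*

*Proof.* A polynomial of total degree at most $q-2$ sums to zero on every line. So the line-point incidence matrix has nullity at least $\binom{q-2+r}{r}\ge(q/r)^r$ over $\mathbb F_q$. Its rank over the subfield $\mathbb F_2$ is the same.

Fix $D$ coordinates that determine a codeword. Every translate of this set also determines a codeword. By Markov's inequality, a word of weight at most $N/25$ has at most $D/10$ ones on at least half of the translates. For each translate, at most $\sum_{j\le D/10}\binom Dj\le2^{D/2}$ codewords have this property. Double counting gives the claim. □

**The distributions.** Fix $k\ge3N$, $\beta=q^{-2}$ and $0<\lambda\le\beta$. Lemma 2 gives two kinds of clusterings:

- $P_u$ checks $y(\ell)=0$ on the $N/q$ lines $\ell$ of direction $u$.
- $T_x$ checks $y(\ell\setminus\{x\})=0$ on the $\nu=(N-1)/(q-1)$ lines through $x$.

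Note that $N/q\le\nu\le2N/q$.

For a word $h$, let $g_h$ be the permutation of the items that swaps the first two columns in each block with $h_v=1$. It preserves $\Delta$, fixes $R$ and $Q$ up to order, and maps $G(y)$ to $G(y+h)$. Also, $g_fg_h=g_{f+h}$.

For a word $w$, the distribution $\rho_w$ returns each of $R,Q$ with probability $(1-\beta)/2$. Otherwise it does the following.

1. Choose a point $x$ and a direction $u$ uniformly, and choose $T\in\{P_u,T_x\}$ by a fair coin.
2. Choose $h\in\mathcal L$ with probability $\big(1+\lambda(-1)^{h_x+w_x}\big)/|\mathcal L|$, and return $g_hT$.

These probabilities sum to one because $h_x$ is unbiased for uniform $h\in\mathcal L$. Let $F_w$ and $\mathrm{Opt}_w$ be the objective and the optimum of $\rho_w$.

**Lemma 4.** *There is a word $y^\circ$ such that, for every $w\in y^\circ+\mathcal L$, every $k$-soft clustering $Y$ with $F_w(Y)\le(1+\beta^2\lambda)\mathrm{Opt}_w$ satisfies $\Delta(Y,G(w))=O(n/q)$. The implied constant is absolute.*

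*Proof.* Write $F_w=F_\circ+\beta\lambda H_w$, where $F_\circ$ is the objective for $\lambda=0$ and
$$H_w(Y)=\mathbb E\big[(-1)^{h_x+w_x}\Delta(Y,g_hT)\big],$$
with $h$ uniform in $\mathcal L$. The function $F_\circ$ does not depend on $w$, and it is invariant under $g_f$ for every $f\in\mathcal L$. This symmetry lets us handle arbitrarily small $\lambda$, despite the error term in (4).

Let $\mathrm{odd}(y)$ be the fraction of lines with $y(\ell)=1$. For $h\in\mathcal L$ we have $(y+h)(\ell)=y(\ell)$ and $(y+h)(\ell\setminus\{x\})=y(\ell)+y_x+h_x$. Since $\Delta(G(y),g_hT)=\Delta(G(y+h),T)$, Lemma 2 gives
$$F_\circ(G(y))=F_\circ(G(0))+\frac{\beta N}{2q}\,\mathrm{odd}(y),\tag{5}$$
$$H_w(G(y))=-\frac\nu4\,\mathbb E_{x,\,\ell\ni x}(-1)^{y(\ell)+y_x+w_x}=-\frac\nu4+\frac\nu2d(y,w)+O(\nu\cdot\mathrm{odd}(y)).\tag{6}$$

All minima below are over $k$-soft clusterings. Suppose that $F_\circ(Y)\le\min F_\circ+72\beta^2N$, and let $y$ be the rounding of $Y$. Since $\min F_\circ\le F_\circ(G(0))$, (4) and (5) imply
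$$\Delta(Y,G(y))=O(\beta^2N),\qquad\mathrm{odd}(y)=O(q\beta).\tag{7}$$
By (2) and (6), every pair $(Y,y)$ satisfying (7) has
$$H_w(Y)=-\frac\nu4+\frac\nu2d(y,w)+O(\beta N).\tag{8}$$

Let $Y^\circ$ minimize $F_\circ$, and let $y^\circ$ be its rounding. Fix $w=y^\circ+f$ with $f\in\mathcal L$. Then $g_fY^\circ$ also minimizes $F_\circ$, and the pair $(g_fY^\circ,w)$ satisfies (7). Hence $H_w(g_fY^\circ)=-\nu/4+O(\beta N)$.

Now let $Y$ be as in the statement, with rounding $y$. Both $\mathrm{Opt}_w$ and $|H_w|$ are at most $24N$, so
$$F_\circ(Y)\le\min F_\circ+48\beta\lambda N+24\beta^2\lambda N\le\min F_\circ+72\beta^2N.$$
Thus (7) and (8) hold. Using $F_\circ(Y)\ge F_\circ(g_fY^\circ)$, we obtain
$$24\beta^2\lambda N\ge F_w(Y)-F_w(g_fY^\circ)\ge\beta\lambda\Big(\frac\nu2d(y,w)-O(\beta N)\Big).$$
Therefore $d(y,w)=O(q\beta)=O(1/q)$. The claim follows from (3), (7) and the triangle inequality. □

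**Theorem 2 (Lower Bound).** *Fix $\gamma\in(0,1)$, let $k$ be sufficiently large, and let $0<c\le(\log k)^{-13/\gamma}$. There is a collection of distributions on hard $k$-clusterings of $n\le4k$ items, each with a ground truth, such that:*

*(i) Each member has $\mathrm{Opt}\ge n/8$ and satisfies Assumptions 1 and 2 with $L=2n$, the given $c$, and $\xi=n/\log k$.*

*(ii) For every estimator using $m\le k^{1-\gamma}/c^2$ samples, some member forces $\Delta(\hat Y,C_{\rm gt})>n/2400$ with probability at least $0.9$.*

*Proof.* Choose a power of two $q$ with $(\log k)^{2/\gamma}\le q<2(\log k)^{2/\gamma}$. Let $r$ be maximal with $3q^r\le k$, and put $\lambda=cq^4$. Then $c=\beta^2\lambda$, and $\lambda\le\beta$ for large $k$.

Use the distributions $\rho_w$ for $w\in y^\circ+\mathcal L$, with $C_{\rm gt}=G(w)$. Lemmas 1 and 4 give (i), because $q\ge(\log k)^2$.

Since $r\le\log k\le q^{\gamma/2}$, Lemma 3 gives $D\ge N^{1-\gamma/2}$. Also $N>k/(3q)$. For large $k$ it follows that
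$$m\lambda^2\le q^8k^{1-\gamma}\le D/50.$$

Choose $w$ uniformly from $y^\circ+\mathcal L$. The random choices that produce one sample have $\chi^2$-divergence at most $\lambda^2$ from their law for $\lambda=0$. The Kullback–Leibler divergence is no larger, and this reference law does not depend on $w$. So the mutual information between $w$ and the samples is at most $m\lambda^2$.

Call an output *successful* for $w$ if $\Delta(\hat Y,G(w))\le N/200=n/2400$. If one output is successful for both $w$ and $w'$, then $\Delta(G(w),G(w'))\le N/50$, and (3) gives $d(w,w')\le1/25$. By Lemma 3, a fixed output is successful for at most a fraction $p=2^{1-D/2}$ of the words $w$. Fano's inequality now gives
$$\Pr[\text{success}]\le\frac{m\lambda^2+\ln2}{\ln(1/p)}\le\frac{D/50+\ln2}{(D/2-1)\ln2}\le0.1$$
for large $k$. This proves (ii). □

**Corollary 1.** *For fixed $\gamma\in(0,1)$, large $k$ and $\epsilon\le(\log k)^{-14/\gamma}$, we have $k^{1-\gamma}/(256\epsilon^2)\le M(k,\epsilon)\le\tilde O(k/\epsilon^2)$.*

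*Proof.* Apply Theorem 2 with $c=16\epsilon$. An estimator with expected excess at most $\epsilon n$ has excess at most $2\epsilon n\le c\,\mathrm{Opt}$ with probability at least $1/2$. In that event, Assumption 2 gives $\Delta(\hat Y,C_{\rm gt})\le\xi\le n/2400$. So the estimator needs more than $k^{1-\gamma}/c^2$ samples. The upper bound is Theorem 1. □

**Remark 1.** The sampling algorithm of [14] builds a list containing a good solution from $O(1/\epsilon)$ clusterings, and then evaluates the list on the whole ensemble. Corollary 1 shows that the second step cannot use a comparably small sample.

## 5 When $\epsilon$ Is a Constant

### 5.1 From Codes to Ensembles

**Theorem 3.** *For every $q\ge2$ there is $\epsilon>0$ such that $M^+(k,\epsilon)\ge\epsilon K_q(k/3)$ for all $k\ge3$. The bound holds for hard clusterings of at most $4k$ items.*

*Proof.* Take a code $E$ of length $N\le k/3$ with $D=K_q(k/3)$ message bits, and let $\sigma$ be a uniform message.

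We first put the decoders in normal form, as in [9]. For each $i$, choose a maximal collection $\mathcal M_i$ of disjoint sets $I$, each of size at most $q$, satisfying
$$\big|\mathbb E(-1)^{\sigma_i+E(\sigma)(I)}\big|\ge2^{-q}/q.$$
Such sets are nonempty. Suppose they cover at most $N/q$ coordinates, and overwrite those coordinates by zeros. Written as a sign, the decoder's output is then a mixture of functions of at most $q$ uncovered bits. Each such function has Fourier $\ell_1$-norm at most $2^q$. By maximality, the correlation with $(-1)^{\sigma_i}$ is at most $1/q$, whereas Definition 4 requires at least $2/q$. Hence $|\mathcal M_i|>N/q^2$.

Put $\alpha=2^{-q}q^{-3}$. For suitable bits $z_{i,I}$, the function $\phi_i(y)=\sum_{I\in\mathcal M_i}(-1)^{y(I)+z_{i,I}}$ satisfies
$$|\phi_i|\le N,\qquad\mathbb E\big[(-1)^{\sigma_i}\phi_i(E(\sigma))\big]\ge\alpha N.$$

Let $\beta=\alpha/19200$. The distribution $\rho_\sigma$ returns each of $R,Q$ with probability $(1-\beta)/2$. Otherwise it picks $i$ uniformly and returns the clustering of Lemma 2 for the checks $y(I)=\sigma_i+z_{i,I}$, $I\in\mathcal M_i$. Then
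$$F_\sigma(G(y))=\kappa'-\frac\beta{2D}\sum_i(-1)^{\sigma_i}\phi_i(y),$$
where $\kappa'$ depends on neither $\sigma$ nor $y$. Taking $y=E(\sigma)$ gives $\mathbb E\,\mathrm{Opt}_\sigma\le\kappa'-\alpha\beta N/2$.

Suppose an estimator uses $m\le\alpha D/2$ samples. Condition on its randomness, the types of the samples, the sampled indices and their message bits. The rounding of its output is now fixed, while the other bits of $\sigma$ remain uniform. By Lemma 1,
$$\mathbb EF_\sigma(\hat Y)\ge\kappa'-\frac{\beta mN}{2D}-2400\beta^2N\ge\mathbb E\,\mathrm{Opt}_\sigma+\frac{\alpha\beta N}8.$$
Since $n=12N$, we may take $\epsilon=\alpha\beta/100$. □

### 5.2 From Ensembles to Codes

For the converse, we show that an arbitrary ensemble behaves like a system of local tests on a binary word. We first describe a good consensus by bits, and then approximate $\Delta$ by local functions of those bits.

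Draw $t\ge2$ samples $C_1,\dots,C_t$. Let $\mathcal Z$ be the set of averages $\frac1t\sum_l\pi_lC_l$ over all orderings $\pi_l$. Form a graph on the $tk$ sampled clusters by joining $S$ and $S'$ when
$$\langle S,S'\rangle>\max(\|S\|_1,\|S'\|_1)/t.\tag{9}$$
Its degrees are at most $t^2$, because $\sum_{S'}\langle S,S'\rangle=t\|S\|_1$.

The *dictionary* $\mathcal D$ lists the vector $\frac1t\sum_{S\in K}S$ for every nonempty connected vertex set $K$ with at most one cluster from each sample. A vertex lies in at most $\Lambda$ such sets, where $\Lambda$ depends only on $t$. Thus $\mathcal D$ is a family with at most $\Lambda tk$ members, and their sum is at most $\Lambda\mathbf 1$ in every coordinate.

**Lemma 5.** *We have $\mathbb E\min_{Z\in\mathcal Z}F(Z)\le\mathrm{Opt}+n/t$. Moreover, $\mathbb E\min_{Z'}F(Z')\le\mathrm{Opt}+7n/t$, where $Z'$ ranges over subfamilies of $\mathcal D$ with at most $tk$ members.*

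*Proof.* Draw one more sample. Order all $t+1$ samples optimally against a fixed optimal solution, obtaining i.i.d. lists $X^1,\dots,X^{t+1}$. Their variance is at most $\min(\mathrm{Opt},n)$. As in [7, 14], the average $Z=\frac1t\sum_{l\le t}X^l$ satisfies
$$\mathbb EF(Z)\le\mathbb E\|Z-X^{t+1}\|^2=(1+1/t)\operatorname{Var}(X^1)\le\mathrm{Opt}+n/t.$$

For each $j$, let $\Gamma_j$ be the graph on $\{1,\dots,t+1\}$ obtained by applying (9) to the clusters $X_j^l$. Split $Z_j$ into the vectors $\frac1t\sum_{l\in K}X_j^l$, one for each component $K$ of $\Gamma_j$ with vertex $t+1$ removed. The resulting subfamily $Z'$ of $\mathcal D$ depends only on the first $t$ samples and has at most $tk$ members. By nonnegativity, $\|Z'\|\le\|Z\|$.

Define
$$\mathrm{loss}_j(v)=\min_K\sum_{u\notin K\cup\{v\}}\langle X_j^u,X_j^v\rangle,$$
where $K$ ranges over the components of $\Gamma_j-v$. Matching $X_j^{t+1}$ to the best piece of $Z_j$ gives
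$$\Delta(Z',X^{t+1})\le\|Z-X^{t+1}\|^2+\frac2t\sum_j\mathrm{loss}_j(t+1).\tag{10}$$

We claim that $\sum_v\mathrm{loss}_j(v)\le3\sum_u\|X_j^u\|_1$. Root a breadth-first tree in each component of $\Gamma_j$. For a non-root $v$, choose the component $K$ containing its root. For a root, choose any $K$.

By (9), nonadjacent pairs contribute at most $2\sum_u\|X_j^u\|_1$ in total. A neighbor $u$ of $v$ contributes only if $v$ lies on every path from $u$ to the root, and then $v$ is the parent of $u$. So each $u$ contributes at most once in this way, and by at most $\|X_j^u\|_1$. This proves the claim.

Summing over $j$ bounds the total loss by $3(t+1)n$. By exchangeability, $\mathbb E\sum_j\mathrm{loss}_j(t+1)\le3n$. Taking expectations in (10) completes the proof. □

For a set $J$ of indices, let $Y_J$ denote the corresponding subfamily of $Y$.

**Lemma 6.** *For all $\Lambda\ge1$ and $\eta>0$, there are an integer $B\ge1$ and functions $\Psi,\psi$ with the following properties. For every $n$, every family $Y$ with $\sum_jY_j\le\Lambda\mathbf 1$, and every soft clustering $C$:*

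*(i) $|\Psi(Y,C)-\Delta(Y,C)|\le\eta n$.*

*(ii) $\Psi(Y_J,C)=\sum_{I\subseteq J}\psi(Y_I,C)$ for every $J$.*

*(iii) $\psi(Y_I,C)=0$ when $|I|>B$, and $\sum_{I\ni j}|\psi(Y_I,C)|\le B\|Y_j\|_1$ for every $j$.*

*Proof.* Regard the nonzero clusters of $Y$ and $C$ as the two sides of a bipartite graph. Let $s_v$ be the $\ell_1$-norm of vertex $v$, and let $S=\sum_vs_v\le2\Lambda n$. The weight $w_{uv}=\langle u,v\rangle$ is at most $\min(s_u,s_v)$, and the weights at $v$ sum to at most $\Lambda s_v$.

For a parameter $\theta\in(0,1)$, keep only the edges with $w_{uv}>\theta\max(s_u,s_v)$. The maximum matching weight drops by at most $\theta S$. The degrees are now at most $b=\Lambda/\theta$, and the norms of adjacent vertices differ by a factor of at most $1/\theta$.

By matching duality, the new maximum weight is the minimum of
$$\Phi(p)=\sum_vp_v+\sum_{\text{edges }uv}(w_{uv}-p_u-p_v)_+\qquad\text{over }0\le p_v\le s_v.$$
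Start at $p=0$, and perform $\tau$ rounds of the simultaneous update
$$p_v\leftarrow p_v-\frac{s_v}{b\sqrt\tau}\big(1-\#\{u\sim v:\ p_u+p_v<w_{uv}\}\big),$$
clipping each value to $[0,s_v]$. In the variables $p_v/\sqrt{s_v}$, this is projected subgradient descent on a box of diameter $\sqrt S$, with subgradients of norm at most $b\sqrt S$. So the average iterate $\bar p$ satisfies $\Phi(\bar p)\le\min\Phi+bS/\sqrt\tau$.

Define $\Psi(Y,C)=\|Y\|^2+\|C\|^2-2\Phi(\bar p)$. Choose $\theta$, and then $\tau$, so that $4\Lambda(\theta+b/\sqrt\tau)\le\eta$. This gives (i). Define $\psi(Y_I,C)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Psi(Y_J,C)$. Möbius inversion gives (ii).

The graph for $(Y_J,C)$ is an induced subgraph of the graph for $(Y,C)$. Write $\Psi(Y_J,C)=\sum_vf_v(J)$, where $f_v(J)=0$ if $v$ is absent, and otherwise
$$f_v(J)=\|v\|^2-2\bar p_v-\sum_{u\sim v}(w_{uv}-\bar p_u-\bar p_v)_+,$$
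computed in that subgraph. We have $|f_v|\le(3+\Lambda)s_v$. Moreover, $f_v$ depends only on the indices within distance $\tau+1$ of $v$ in the full graph.

Such a ball has at most $b'=(b+1)^{\tau+1}$ vertices. So $f_v$ has at most $2^{b'}$ nonzero Möbius coefficients, all indexed by subsets of the ball, and each is at most $2^{b'}(3+\Lambda)s_v$ in absolute value. An index $j$ lies in at most $b'$ balls, and their centers satisfy $s_v\le\theta^{-\tau-1}\|Y_j\|_1$. This gives (iii). □

We also need the main theorem of Briët, Dvir and Gopi. Call $f:\{-1,1\}^N\to\mathbb R$ *smooth* if its Fourier coefficients satisfy $\sum_{I\ni j}|\hat f(I)|\le1/N$ for every $j$.

**Lemma 7** ([1, Theorem 1.4])**.** *Let $f_1,\dots,f_m$ be i.i.d. random smooth functions with $\mathbb E\|\frac1m\sum_i(f_i-\mathbb Ef_i)\|_\infty\ge\zeta$, where $0<\zeta\le1/2$. Then there is an $(O(1/\zeta),\Omega(\zeta),\Omega(\zeta))$-LDC of length $N$ with $\Omega(\zeta^2m/\log(1/\zeta))$ message bits.*

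**Algorithm 1: Dictionary Consensus**

**Input:** samples from $\rho$, an accuracy $\epsilon$, and an integer $m$.

1. Build the dictionary $\mathcal D$ from $t=\lceil14/\epsilon\rceil$ samples.
2. Draw $m$ fresh samples. Among the subfamilies of $\mathcal D$ with at most $tk$ members, choose one with the least average $\Delta$ to these samples.
3. Pad it to $tk$ clusters. For each item, project its $tk$ memberships onto the probability simplex.

**Output:** the resulting soft clustering.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $q$ such that $M^+(k,\epsilon)\le qK_q(qk)$ for all $k$. Algorithm 1 attains this bound with $O(k/\epsilon)$ output clusters.*

*Proof.* Step 3 projects onto a convex set containing every ordering of every padded base clustering, so it does not increase $F$.

Condition on $\mathcal D$, and apply Lemma 6 with $\eta=\epsilon/8$. We choose $m$ so that the empirical mean of $\Psi(\mathcal D_J,\cdot)$ has expected deviation at most $\eta n$, uniformly in $J$. Step 2 then loses at most $4\eta n=\epsilon n/2$ in expectation, and Lemma 5 completes the proof.

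Give member $j$ of $\mathcal D$ a group of $r_j=1+\lfloor k\|\mathcal D_j\|_1/n\rfloor$ sign variables, and let $\bar x_j$ be their average. There are $N\le\Lambda(t+1)k$ variables in total. Define
$$f_C(x)=\sum_I\psi(\mathcal D_I,C)\prod_{j\in I}\frac{1+\bar x_j}2.$$
Assignments that are constant on each group give all the values $\Psi(\mathcal D_J,C)$.

Each product has nonnegative Fourier coefficients summing to one. If $j\in I$, those involving a given variable of group $j$ sum to $1/(2r_j)$. Hence the coefficients of $f_C$ involving that variable have absolute sum at most $B\|\mathcal D_j\|_1/r_j\le Bn/k$. So $f_C/(B\Lambda(t+1)n)$ is smooth.

If the expected uniform deviation exceeds $\eta n$, then Lemma 7 applies with $\zeta=\eta/(B\Lambda(t+1))$, which depends only on $\epsilon$. It gives $m\le q'K_{q'}(q'k)$ for some $q'=q'(\epsilon)$. Any larger $m$ therefore suffices. Since $K_{q'}\ge1$, increasing the constant also accounts for the first $t$ samples. □

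Theorems 3 and 4 together give the equivalence.

**Corollary 2.** *We have $M^+(k,\epsilon)=k^{o(1)}$ for every fixed $\epsilon$ if and only if $K_q(N)=N^{o(1)}$ for every fixed $q$.*

### 5.3 Keeping Exactly $k$ Clusters

A sublinear ensemble suffices even without extra clusters. So the exponent of $k$ in Corollary 1 can approach one only if $\epsilon$ tends to zero.

**Theorem 5.** *For every $\epsilon\in(0,1)$ there is $q$ such that $M(k,\epsilon)\le qk^{1-1/q}$ for all $k$.*

*Proof.* Build $\mathcal Z$ from $t=\lceil2/\epsilon\rceil$ samples. Return the member with the least average $\Delta$ to $m$ fresh samples $C'_1,\dots,C'_m$. Apply Lemma 6 with $\Lambda=1$ and $\eta=\epsilon/16$. By Lemma 5 and symmetrization, it suffices to bound the Rademacher average of the vectors $(\Delta(Z,C_i'))_{i\le m}$, $Z\in\mathcal Z$, by $2\eta n$.

Fix all samples and a member $Z$, and put $p=k^{-1/(4B)}$. Call $j$ *light* if $\|Z_j\|_1\le n/\sqrt k$. Form a random set $J$ by keeping each light index independently with probability $p$, and keeping all other indices. Then $\mathbb E|J|\le pk+\sqrt k\le2pk$.

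The quantity
$$\tilde\Psi_i=\sum_{I\subseteq J}\frac{\psi(Z_I,C_i')}{\Pr[I\subseteq J]}$$
has expectation $\Psi(Z,C_i')$. Two of its terms are independent unless they share a light index. Their covariance is at most $p^{-B}$ times the absolute product of their coefficients $\psi$. Lemma 6(iii) gives
$$\operatorname{Var}\tilde\Psi_i\le p^{-B}\sum_{j\text{ light}}B^2\|Z_j\|_1^2\le B^2n^2k^{-1/4}.$$
By Markov's inequality, some $J$ satisfies both
$$|J|\le6pk\qquad\text{and}\qquad\frac1m\sum_i|\tilde\Psi_i-\Delta(Z,C_i')|\le\eta n+3Bnk^{-1/8}.$$

Clipping each $\tilde\Psi_i$ to $[0,2n]$ preserves this bound. The vector $(\tilde\Psi_i)_i$ is determined by the list $Z_J$, and each member of that list is one of at most $k^t$ vectors. So at most $(k^t+1)^{6pk}$ vectors arise as $Z$ varies. Massart's finite-class bound shows that the Rademacher average is at most
$$\eta n+3Bnk^{-1/8}+O\Big(n\sqrt{tpk\log k/m}\Big).$$
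For $m=\lceil k^{1-1/(5B)}\rceil$ and large $k$, this is at most $2\eta n$. Theorem 1 covers the finitely many remaining $k$. □

**Remark 2.** Efremenko [4] constructed binary three-query LDCs of length $\exp\exp(O(\sqrt{\log D\log\log D}))$, with constant $\delta$ and $\eta$. By Theorem 3, $M(k,\epsilon)$ therefore exceeds every power of $\log k$ for a small constant $\epsilon$. These instances have $n\le4k$, so no bound polylogarithmic in $n$ is possible either. The binary codes of length $\exp\exp(O((\log\log D)^2))$ in [20, Theorem 25] improve the lower bound to $\exp\exp(\Omega(\sqrt{\log\log k}))$.

## 6 Conclusion and Future Work

We have determined the worst-case ensemble size of the barycenter model at high accuracy, up to $k^{o(1)}$ and logarithmic factors. At constant accuracy we have tied it to locally decodable codes. Three questions remain open. Our converse reduction uses $O(k/\epsilon)$ output clusters, and we do not know whether it holds with exactly $k$. The upper bounds of Section 5 are additive, so they do not settle constant relative error when $\mathrm{Opt}\ll n$. Finally, our hard instances are algebraic, and it would be useful to know whether ensembles generated by random projections or random initializations need fewer members.
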